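# STRONG UNIQUENESS AND SECOND ORDER CONVERGENCE IN NONLINEAR $l_1$ FITTING OF NOISY DATA

Claude

*Autonomous unpublished manuscript*

The generalized Gauss–Newton method for minimizing $\|c(x)\|_1$ converges at a second order rate near a strongly unique minimizer. At other regular minimizers curvature is needed on a space of dimension $d$, the number $n$ of parameters less the number of zero residuals. The distribution of $d$ is found here when $c$ consists of the residuals of a nonlinear regression with $m$ noisy observations. Suppose that $n$ is fixed, the model has bounded derivatives, the errors have median zero and a suitable density, and the random design satisfies a smoothness condition. Then the minimizer near the true parameter has $d=k$ with probability $(K_k+o(1))m^{-k/2}$, where $K_k$ is explicit. With probability $1-O(m^{-1/2}\log^{3/2}m)$ the unmodified method converges from every point of a ball independent of $m$, with $k$th error at most $2^{-2^{k-2}}$. For isotropic Gaussian quadratic models with $n=O(\sqrt m)$, strong uniqueness fails with probability $O(n/\sqrt m)$. When their Hessians are nonzero multiples of the identity and $n/\sqrt m$ has a positive limit, $d$ has a mixed Poisson limit, so the order $\sqrt m$ is sharp.

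*Key words:* Composite Functions, Strong Uniqueness, Gauss–Newton Method, Reduced Curvature, Nonlinear Regression, Rice Formula.

*AMS Subject Classification:* 90C30, 62J02, 65K05.

## 1. Introduction

The subject of this paper is the composite function

$$F(x)=h(c(x)),\qquad h(c)=\|c\|_1, \tag{1.1}$$

when $c:\mathbb R^n\to\mathbb R^m$ comes from fitting a smooth model $\varphi$ to data with errors:

$$c_i(x)=\varphi(\xi_i,x)-y_i,\qquad y_i=\varphi(\xi_i,x^\circ)+\varepsilon_i . \tag{1.2}$$

Write $A(x)=[\nabla c_1(x)\cdots\nabla c_m(x)]$. The *generalized Gauss–Newton method* [13] takes $x^{(k+1)}=x^{(k)}+\delta^{(k)}$, where $\delta^{(k)}$ solves the linear programming problem

$$\min_\delta\ \|c(x^{(k)})+A(x^{(k)})^{\mathrm T}\delta\|_1 . \tag{1.3}$$

Womersley [16] divides the local theory of such methods into two cases. Near a strongly unique minimizer (1.3) converges at a second order rate without any curvature information (see also [5] and [9]). At a minimizer with $l<n$ zero residuals, under the usual regularity conditions, correct curvature on a tangent space of dimension $d=n-l$ gives a two-step superlinear rate. This is economical when $d$ is much smaller than $n$. The theory does not say which case arises in a fitting problem, or how large $d$ is.

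Later work has not, to my knowledge, answered this question. The local theory has been extended to wider classes of $h$ [3]. Its regularity conditions are generic for semialgebraic problems [6], but every value of $d$ persists under small perturbations. Second order convergence is known for certain random models when most observations are *exact* [4, 7]. When every observation is noisy the expected objective grows only quadratically, and the guarantees in [4] and [17] stop at an accuracy determined by the noise. The statistical theory [15] describes the minimizer on the scale $m^{-1/2}$, whereas $d$ is decided on the scale $m^{-1}$. For smooth likelihoods the corresponding method has in general a linear rate, which improves as $m$ grows [12].

It is shown here that noisy $l_1$ problems are nevertheless almost always strongly unique when $m$ is large. Sections 3 to 5 treat a general model with fixed $n$, bounded derivatives and a smooth random design (Assumptions A). They concern the minimizer in a fixed ball about $x^\circ$. Theorem 4.1 gives

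$$\Pr(d=k)=(K_k+o(1))\,m^{-k/2},\qquad k=1,\dots,n,$$

with $K_k$ expressed through the intrinsic curvature of the model. Theorem 5.1 shows that, outside an event of probability $O(m^{-1/2}\log^{3/2}m)$, the method (1.3) converges from the whole ball. It needs no line search, and reaches accuracy $\epsilon$ in $\log_2\log_2(1/\epsilon)+O(1)$ steps *independently of $m$*.

Section 6 lets $n$ grow, up to order $\sqrt m$, in isotropic Gaussian quadratic models. There $d$ stays bounded in probability, and strong uniqueness fails with probability $O(n/\sqrt m)$. In the case of scalar Hessians the limiting law of $d$ is found exactly. No result for general models with growing $n$ is claimed.

The main tool is a count of stationary points by Rice's formula [1], a device familiar for smooth random functions [8]. For a linear model the count reduces to the finite sample density of Koenker and Bassett [10].

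## 2. Preliminaries

The norm $\|\cdot\|$ is the Euclidean or spectral norm. Let $\lambda\in\partial h(c(x))$, so that $\lambda_i=\operatorname{sign}c_i(x)$ when $c_i(x)\ne0$ and $|\lambda_i|\le1$ otherwise. Put

$$S=\{i:c_i(x)=0\},\quad l=|S|,\quad d(x)=n-l,\quad u=\lambda_S,\quad W=\sum_i\lambda_i\nabla^2c_i(x).$$

Let $A_S$ consist of the columns of $A(x)$ indexed by $S$, and let $Z$ be an orthonormal basis of the null space of $A_S^{\mathrm T}$. Empty determinants equal one. For a symmetric matrix, $\det_+$ denotes the determinant if the matrix is positive definite and zero otherwise.

The point $x$ is *stationary* if $A(x)\lambda=0$ for some such $\lambda$. It is *regular* if in addition $A_S$ has rank $l$, $\|u\|_\infty<1$ and $Z^{\mathrm T}WZ$ is nonsingular. It is *strongly unique* if

$$\gamma(x)=\min_{\|s\|=1}F'(x;s)>0 .$$

Near a regular stationary point $F$ agrees with $\lambda^{\mathrm T}c$ on the surface $c_S=0$. Hence a regular minimizer has $Z^{\mathrm T}WZ$ positive definite, and it is not strongly unique if $d>0$. If $d=0$ then $F'(x;s)=\sum_{i\in S}(|s^{\mathrm T}\nabla c_i|-u_is^{\mathrm T}\nabla c_i)$, so

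$$\gamma(x)\ge(1-\|u\|_\infty)\,\sigma_{\min}(A_S)>0. \tag{2.1}$$

For a set $S$ and signs $\sigma_i$, $i\notin S$, let $\lambda=(u,\sigma)$ and define

$$\Gamma(x,u)=(A(x)\lambda,\ c_S(x))\in\mathbb R^{n+l}.$$

Stationary points give zeros of these maps. The absolute value of the Jacobian determinant of $\Gamma$ is

$$J=\left|\det\begin{bmatrix}W&A_S\\A_S^{\mathrm T}&0\end{bmatrix}\right|=\det(A_S^{\mathrm T}A_S)\,|\det Z^{\mathrm T}WZ| . \tag{2.2}$$

Let $\Omega$ be a closed ball, and let $\chi\ge0$ be a lower semicontinuous function of $x,u,c(x),A_S$ and $W$, unaffected by relabelling the observations. Denote by $N_l(\chi)$ the sum of $\chi$ over the stationary points in the interior of $\Omega$ with exactly $l$ zero residuals. Let $k_\eta$ be the uniform density on the cube $[-\eta,\eta]^j$, in whichever dimension $j$ is required, and put

$$I_\eta(\chi)=\binom ml\int_\Omega\int_{[-1,1]^l}\mathrm E\,[k_\eta(\Gamma(x,u))\,J\,\chi]\,du\,dx . \tag{2.3}$$

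In (2.3), $S=\{1,\dots,l\}$ and $\sigma_i=\operatorname{sign}c_i(x)$.

**Lemma 2.1.** *Let $c_i=\Delta_i-\varepsilon_i$, $i=1,\dots,m$, where $m>n$ and the pairs $(\Delta_i,\varepsilon_i)$ are independent and identically distributed. Let $\Delta_i$ be a random $C^3$ function near $\Omega$, and let $\varepsilon_i$ be independent of $\Delta_i$ with a bounded density. Suppose that $A(x)\lambda$ has a uniformly bounded density for $x$ near $\Omega$ and fixed $\lambda$ having at least $m-n$ entries $\pm1$. Then*

(a) *almost surely every stationary point in $\Omega$ is regular;*

(b) $\mathrm E\,N_l(\chi)\le\liminf_{\eta\to0}I_\eta(\chi)$;

(c) *$\mathrm E\,N_l(\chi)=\lim_{\eta\to0}I_\eta(\chi)$ if the first three derivatives of $\Delta_i$ have a nonrandom bound, and $\chi$ is a continuous function of $(x,u,A_S,W)$ with compact support in the set where $x\in\operatorname{int}\Omega$, $\|u\|_\infty<1$ and $J>0$.*

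**Proof.** A Lipschitz image of $\Omega$ in $\mathbb R^{n+1}$ is a null set. So almost surely no point has more than $n$ zero residuals.

Fix $S$ and $\sigma$ with $l\le n$, and let $j=n+l$. The vector $\Gamma(x,u)$ has a bounded density. Hence the set $\{\|\Gamma\|_\infty\le\eta\}$ has expected volume $O(\eta^j)$ in a neighbourhood of $\Omega\times[-1,1]^l$. A zero with $J=0$ would give this set a volume of order at least $\eta^{j-1/2}$, since $\Gamma$ changes only quadratically in one direction. By Fatou's lemma this has probability zero. Similarly, on a hyperplane $u_i=\pm1$ the set has expected area $O(\eta^j)$, while a zero there would give it an area of order at least $\eta^{j-1}$. This proves (a).

Multiply $\chi$ by the indicator of the open condition that $\sigma_ic_i(x)>0$ for all $i\notin S$. By a change of variables near each zero, the sum of this weight over the zeros of $\Gamma$ is at most $\liminf\iint k_\eta(\Gamma)J\chi$. Summing over $S$ and $\sigma$ and using Fatou's lemma gives (b).

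In case (c) these integrals converge to the sums. Indeed, a zero at a discontinuity of the indicator would be an irregular stationary point. On the support of $\chi$, the inverse Jacobian and the second derivatives of $\Gamma$ have nonrandom bounds. So the number of preimages there of any point has a nonrandom bound, and by the area formula so have the integrals. Dominated convergence completes the proof. □

## 3. Basic estimates

In Sections 3 to 5, $n$ is fixed, $m$ is sufficiently large, $x^\circ=0$ and $L=\log m$. Write $a=\nabla_x\varphi(\xi,x)$ and $H=\nabla_x^2\varphi(\xi,x)$.

**Assumptions A**

(i) The pairs $(\xi_i,\varepsilon_i)$ are independent copies of $(\xi,\varepsilon)$, and $\varepsilon$ is independent of $\xi$. It has median zero and a bounded density $p$, which is continuous at $0$ with $p_0=p(0)>0$.

(ii) For $\|x\|\le r_0$ the function $\varphi(\xi,\cdot)$ is $C^3$, and its first three derivatives are bounded by a constant $M$.

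(iii) For some integer $q$, the integral $\int_{\mathbb R^n}|\mathrm E\exp(\mathrm i\theta^{\mathrm T}a)|^q\,d\theta$ is bounded uniformly for $\|x\|\le r_0$.

**Remark.** Condition (iii) holds with $q=2$ if $a$ has a uniformly bounded density. By van der Corput's lemma [14, Chapter VIII] and compactness, it also holds in the following case: $\xi$ has a $C^1$ density on a compact interval, $\varphi$ is analytic, and no combination $\theta^{\mathrm T}a$ with $\theta\ne0$ is constant in $\xi$. Sums of exponentials with distinct nonzero rates and nonzero amplitudes are an example. The condition excludes models in which one parameter is an additive constant.

By (iii), a sum of $q$ independent copies of $a$ with any fixed signs has a bounded density. Thus Lemma 2.1 applies, and the value $\Sigma$ of $\mathrm E\,aa^{\mathrm T}$ at $x=0$ is positive definite.

Let $\sigma$ be the sign of the residual at $x$, and put $X=\sigma a$ and $Y=\sigma H$. By (i) and (ii), $\mathrm E(\sigma\mid\xi)=2p_0a^{\mathrm T}x+o(\|x\|)$ uniformly in $\xi$. Hence $\mathrm EX$ is Lipschitz in $x$, and

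$$\mathrm EX=2p_0\Sigma x+o(\|x\|),\qquad \mathrm EY=2p_0\mathrm E[(a^{\mathrm T}x)H]+o(\|x\|). \tag{3.1}$$

The letter $C$ denotes positive constants, not always the same, which do not depend on $m$. Reduce $r_0$ so that the following hold for $\|x\|\le r_0$ and some $\nu\in(0,1)$:

- $x^{\mathrm T}\mathrm EX\ge\|x\|^2/C$ and $\operatorname{Cov}X\succeq I/C$;
- $\Pr(|a^{\mathrm T}e|\ge2\nu)\ge\nu$ for every unit vector $e$;
- $p\ge p_0/2$ on $[-(M+1)r_0,(M+1)r_0]$.

Given $\lambda$, let $D_i(t)=|t|-\lambda_it$. This function is nonnegative and has Lipschitz constant 2.

**Lemma 3.1.** *There is an event $\mathcal E$ of probability at least $1-m^{-n}$ on which, for all $\|x\|\le r_0$ and $\lambda\in\partial h(c(x))$,*

$$\#\{i:|c_i(x)|\le s\}\le C(ms+L)\quad\forall s\ge0, \tag{3.2}$$

$$x^{\mathrm T}A(x)\lambda\ge m\|x\|^2/C-C\|x\|\sqrt{mL},\qquad\|W\|\le C(m\|x\|+\sqrt{mL}), \tag{3.3}$$

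$$D(w):=\sum_iD_i(c_i(x)+w^{\mathrm T}\nabla c_i(x))\ge m\|w\|^2/C\quad\text{if } CL/m\le\|w\|\le r_0. \tag{3.4}$$

**Proof.** Take nets of mesh $1/m$ for $x$, for unit vectors $e$, and for $s,t\in[0,1]$. They have polynomially many points. So any estimate whose failure probability is a high enough power of $1/m$ holds at all net points together. Passing from a net point to a neighbouring $x$ changes each $c_i$, $\nabla c_i$ and $\nabla^2c_i$ by at most $M/m$.

At a net point the count in (3.2) is binomial with mean $O(ms)$. Chernoff's bound gives (3.2) there, and hence everywhere.

By Hoeffding's inequality, at net points $A\lambda$ and $W$ are within $C\sqrt{mL}$ of $m\mathrm EX$ and $m\mathrm EY$. By (3.2), only $CL$ entries of $\lambda$ can change at a neighbouring $x$. This gives (3.3).

For (3.4) let $w=te$. At a net point $(x,e,t)$, count the indices for which $|e^{\mathrm T}\nabla c_i|\ge2\nu$, the residual $c_i$ has the opposite sign to $e^{\mathrm T}\nabla c_i$, and $\nu t/4\le|c_i|\le\nu t/2$. The count is binomial with mean at least $mt/C$. For $t$ at least a large multiple of $L/m$ it exceeds half its mean, by Chernoff's bound. At neighbouring values of $(x,e,t)$ each of these indices contributes

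$$2(t|e^{\mathrm T}\nabla c_i|-|c_i|)\ge\nu t/2$$

to $D(w)$. □

From now on $\Omega=\{\|x\|\le r\}$, where $r<r_0$ is fixed in the next lemma, and $\hat x$ is a minimizer of $F$ over $\Omega$. On $\mathcal E$, (3.3) shows that $-x$ is a descent direction at every boundary point of $\Omega$. So $\hat x$ is interior and stationary. It also shows that every stationary point in $\Omega$ satisfies

$$\|x\|\le C\sqrt{L/m},\qquad\|W\|\le C\sqrt{mL}. \tag{3.5}$$

**Lemma 3.2.** *There are constants $C_1\ge1$, $C_2$ and $r\le1/(8C_1)$ such that the following holds on $\mathcal E$. Let $x^*\in\Omega$ be stationary, let $x\in\Omega$, and let $x^+=x+\delta$, where $\delta$ is any solution of (1.3) at $x$. Then $x^+\in\Omega$ and*

$$\|x^+-x^*\|\le C_1(\|x-x^*\|^2+L/m). \tag{3.6}$$

*If also $\gamma(x^*)\ge C_2L^{3/2}m^{-1/2}$ and $\|x-x^*\|\le2C_1L/m$, then*

$$\|x^+-x^*\|\le\sqrt{m/L}\,\|x-x^*\|^2. \tag{3.7}$$

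**Proof.** Let $e=\|x-x^*\|$, and form $D_i$ and $D$ at $x^*$ using its multipliers $\lambda$. The linearized residuals at the point $x^*+w$ are

$$R_i(w)=c_i(x)+(x^*+w-x)^{\mathrm T}\nabla c_i(x).$$

With $t=\|w\|$ they satisfy

$$|R_i(w)-c_i(x^*)-w^{\mathrm T}\nabla c_i(x^*)|\le M(e^2+et).$$

Write $\|R(w)\|_1=\lambda^{\mathrm T}R(w)+\sum_iD_i(R_i(w))$. Since $A(x^*)\lambda=0$, (3.5) gives

$$|\lambda^{\mathrm T}(R(w)-R(0))|=|w^{\mathrm T}A(x)\lambda|\le C(\sqrt{mL}\,e+me^2)\,t .$$

Now $D_i(R_i(0))$ vanishes unless $|c_i(x^*)|\le Me^2$, and the $i$th term of $D(w)$ vanishes unless $|c_i(x^*)|\le Mt$. Therefore (3.2) gives

$$\sum_iD_i(R_i(0))\le Ce^2(me^2+L),\qquad\sum_iD_i(R_i(w))\ge D(w)-C(e^2+et)(mt+L).$$

Consequently $\|R(w)\|_1\le\|R(0)\|_1$ implies

$$D(w)\le C\big[(\sqrt{mL}\,e+me^2)t+e^2(me^2+L)+(e^2+et)(mt+L)\big]. \tag{3.8}$$

Take $t=C_1(e^2+L/m)$. The right hand side of (3.8) is then at most $C(C_1^{-1}+r)mt^2$, where $C$ does not depend on $C_1$ or $r$. For $C_1$ large and $r$ small this contradicts (3.4). So $\|R(w)\|_1>\|R(0)\|_1$ on the sphere $\|w\|=t$, and (3.6) follows by convexity. Since $4C_1r^2\le r/2$, (3.5) and (3.6) give $x^+\in\Omega$.

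Now let $e\le2C_1L/m$ and $w=x^+-x^*$. Then $t\le2C_1L/m$ by (3.6). Convexity gives $D(w)\ge F'(x^*;w)\ge\gamma(x^*)t$, so (3.8) becomes

$$\gamma(x^*)\,t\le C(L^{3/2}m^{-1/2}t+Le^2).$$

Taking $C_2=2C$ gives (3.7). □

At a stationary point $\delta=0$ solves (1.3). Hence (3.6) shows that on $\mathcal E$

$$\text{any two stationary points in }\Omega\text{ are within }2C_1L/m\text{ of each other.} \tag{3.9}$$

The last estimate is a local limit theorem. At $x=0$ define $H^\perp$ by

$$H^\perp_{jk}=H_{jk}-\mathrm E[H_{jk}a^{\mathrm T}]\Sigma^{-1}a .$$

This is the part of the second derivatives that no change of parameters can remove, the intrinsic curvature of Bates and Watts [2]. Let $B$ be a centred Gaussian symmetric matrix whose entries have the same second moments as those of $H^\perp$. Let $g$ be the density of $N(0,\Sigma)$.

**Lemma 3.3.** *Let $x\in\Omega$ and $l\le n$. Let $(V,U)$ be the sum of $m-l$ independent copies of $(X,Y)$, and let $v$ range over a bounded set.*

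(a) *For each $j\ge0$ and all $\eta\le1$,*

$$\mathrm E[k_\eta(V+v)(1+\|U\|)^j]\le Cm^{(j-n)/2}\exp(-m\|x\|^2/C).$$

(b) *Let $x=t/\sqrt m$ with $t$ fixed, and let $\eta_m\to0$. Let $f_m$ converge locally uniformly to a continuous function $f$, with a common polynomial bound. Then*

$$m^{n/2}\,\mathrm E[k_{\eta_m}(V+v_m)f_m(U/\sqrt m)]\to g(2p_0\Sigma t)\,\mathrm Ef(B).$$

**Proof.** Let $\psi(\theta,\Theta)=\mathrm E\exp(\mathrm i\theta^{\mathrm T}X+\mathrm i\operatorname{tr}\Theta Y)$. Three bounds hold uniformly in $x$.

First, the law of $X$ is dominated by the sum of the laws of $a$ and $-a$, so its $q$-fold convolution has a bounded density. As a function of $\theta$, $\psi$ is the transform of a complex measure dominated by this law. Plancherel's theorem gives $\int|\psi|^{2q}d\theta\le C$.

Second, a bounded density with support in a fixed ball cannot concentrate near the hyperplanes $\theta^{\mathrm T}y\in\text{const}+2\pi\mathbb Z$. So for each $\delta>0$, $|\psi(\theta,0)|$ is bounded away from one on $\|\theta\|\ge\delta$. Also $|\psi(\theta,\Theta)-\psi(\theta,0)|\le C\|\Theta\|$.

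Third, $(X,Y)$ is bounded and $\operatorname{Cov}X\succeq I/C$. So $|\psi|\le\exp(-\|\theta\|^2/C+C\|\Theta\|^2)$ when $\|\theta\|$ and $\|\Theta\|$ are at most some $\delta_0$.

It follows that, for fixed $\Theta$ and $m/4\le m'\le m$, the function $|\psi(\theta/\sqrt m,\Theta/\sqrt m)|^{m'}$ is at most $Ce^{-\|\theta\|^2/C}$ on $\|\theta\|\le\delta_0\sqrt m$, and has an exponentially small integral elsewhere. In particular a sum of $m'$ copies of $X$ has density at most $Cm^{-n/2}$.

To prove (a), split $(V,U)$ into three blocks $(V_i,U_i)$, each with at least $m/4$ terms. If $k_\eta(V+v)\ne0$ then some block has

$$\|V_i-\mathrm EV_i\|\ge m\|x\|/C-C .$$

This event has probability at most $C\exp(-m\|x\|^2/C)$. Also $(1+\|U\|)^j\le C\sum_{i'}(1+\|U_{i'}\|)^j$. For each pair $i,i'$, integrate first over a block different from both, which gives the factor $Cm^{-n/2}$. Then apply the Cauchy–Schwarz inequality, with $\mathrm E(1+\|U_{i'}\|)^{2j}\le C(\sqrt m+m\|x\|)^{2j}$. The power of $\sqrt m\|x\|$ is absorbed in the exponential.

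For (b), the central limit theorem and (3.1) show that $(V,U)/\sqrt m$ has a Gaussian limit. Its mean is $2p_0\mathrm E[(a^{\mathrm T}t)(a,H)]$, and its covariance consists of the second moments of $(a,H)$. Since $\mathrm E[(a^{\mathrm T}t)H^\perp]=0$, the law of the second component, given that the first is zero, is that of $B$. The first component has density $g(2p_0\Sigma t)$ at zero.

Fourier inversion in $\theta$ and the domination above now prove (b) for $f_m=f=\exp(\mathrm i\operatorname{tr}\Theta\,\cdot)$. Lévy's continuity theorem gives weak convergence of the corresponding finite measures. Part (a) bounds all their moments, which gives the general case. □

## 4. Strong uniqueness

For $0\le k\le n$ let $A_0$ be an $n\times(n-k)$ matrix whose columns are independent copies of $a$ at $x=0$, independent of $B$. Let $Z_0$ be an orthonormal basis of the null space of $A_0^{\mathrm T}$, and define

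$$K_k=\frac{\mathrm E\big[\det(A_0^{\mathrm T}A_0)\,\det_+(Z_0^{\mathrm T}BZ_0)\big]}{(2p_0)^k\,(n-k)!\,\det\Sigma}. \tag{4.1}$$

**Theorem 4.1.** *Let the assumptions A hold, and let $\hat x$ minimize $F$ over $\Omega$.*

(a) *For $k=1,\dots,n$,*

$$\Pr(d(\hat x)=k)=(K_k+o(1))\,m^{-k/2}.$$

*In particular $\hat x$ is strongly unique with probability $1-(K_1+o(1))m^{-1/2}$.*

(b) *For every $t>0$, the probability that some stationary point in the interior of $\Omega$ has $\gamma\le t$ is at most $C(t+m^{-1/2})$.*

**Proof.** Let $l=n-k$. In (2.3) condition on $\xi_1,\dots,\xi_l$. Then

$$A\lambda=V+A_Su,\qquad W=U+O(1).$$

The vector $c_S$ is independent of $(V,U)$. The conditional mean of $k_\eta(c_S)$ is bounded, and tends to $p_0^l$ as $x\to0$ and $\eta\to0$. By (2.2) and Lemma 3.3(a), the conditional mean of $k_\eta(\Gamma)J$ is at most

$$C\det(A_S^{\mathrm T}A_S)\,m^{(k-n)/2}\exp(-m\|x\|^2/C). \tag{4.2}$$

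Integration over $x$ contributes $Cm^{-n/2}$, and $\binom ml\le m^{n-k}$. Hence

$$\mathrm E\,N_{n-k}(1)\le Cm^{-k/2}. \tag{4.3}$$

For $k=0$ take $\chi$ to be the indicator of $(1-\|u\|_\infty)\sigma_{\min}(A_S)<2t$. The admissible $u$ have measure at most $Ct/\sigma_{\min}(A_S)$, while $\det(A_S^{\mathrm T}A_S)\le C\sigma_{\min}(A_S)^2$. So $\mathrm E\,N_n(\chi)\le Ct$. With (2.1) and (4.3) this proves (b).

For the upper bound in (a), let $\chi$ be the indicator of the open set $\mathcal O$ where $\|u\|_\infty<1$, $A_S$ has rank $l$ and $Z^{\mathrm T}WZ$ is positive definite. For $\|u\|_\infty<1$ the product $J\chi$ is continuous in $(A_S,W)$, and is homogeneous of degree $k$ in $W$. Substitute $x=t/\sqrt m$. By Lemma 3.3(b), with domination from (4.2), every sequence $\eta_m\to0$ gives

$$m^{k/2}I_{\eta_m}(\chi)\to\frac{(2p_0)^l}{l!}\,\mathrm E\big[\det(A_0^{\mathrm T}A_0)\det\nolimits_+(Z_0^{\mathrm T}BZ_0)\big]\int g(2p_0\Sigma t)\,dt=K_k . \tag{4.4}$$

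On $\mathcal E$ the point $\hat x$ is almost surely a regular stationary minimizer. Lemma 2.1(b) and $\Pr(\mathcal E^c)=o(m^{-k/2})$ therefore give the upper bound.

For the lower bound take

$$\chi=\chi_0(\sqrt m\,x,\ u,\ A_S,\ W/\sqrt m),$$

where $\chi_0$ is continuous, has values in $[0,1]$, and has compact support in $\mathbb R^n\times\mathcal O$. By Lemma 2.1(c) and the calculation (4.4), $m^{k/2}\mathrm E\,N_l(\chi)$ converges. Its limit increases to $K_k$ as $\chi_0$ increases to the indicator of $\mathbb R^n\times\mathcal O$. It remains to show that the points counted are minimizers over $\Omega$. Constants may now depend on $\chi_0$.

Let $x$ be stationary with $\chi>0$. By compactness of the support,

$$\tfrac12w^{\mathrm T}Ww\ge\sqrt m\,(\|w\|^2/C-C\|A_S^{\mathrm T}w\|^2)\quad\forall w .$$

Also

$$F(x+w)\ge\lambda^{\mathrm T}c(x+w)+(1-\|u\|_\infty)\|c_S(x+w)\|_1 .$$

Taylor expansion now gives

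$$F(x+w)-F(x)\ge\Big(\frac{\sqrt m}C-C-Cm\|w\|\Big)\|w\|^2+\Big(\frac1C-C\sqrt m\,\|A_S^{\mathrm T}w\|\Big)\|A_S^{\mathrm T}w\| .$$

So $x$ is the only minimizer of $F$ in a ball about $x$ whose radius is a fixed multiple of $m^{-1/2}$. The points counted all lie within $Cm^{-1/2}$ of the origin, so $N_l(\chi)\le C$ always. On $\mathcal E$, (3.9) places $\hat x$ in that ball, so $x=\hat x$. Hence

$$\Pr(d(\hat x)=k)\ge\mathrm E[N_l(\chi);\mathcal E]\ge\mathrm E\,N_l(\chi)-Cm^{-n},$$

which completes the proof. □

**Remarks.** (i) For $k=1$, $Z_0$ is a unit vector $z$ and

$$K_1=\frac{\mathrm E\big[\det(A_0^{\mathrm T}A_0)\,\{\mathrm E_\xi(z^{\mathrm T}H^\perp z)^2\}^{1/2}\big]}{2p_0\sqrt{2\pi}\,(n-1)!\,\det\Sigma},$$

where the inner expectation is over $H^\perp$ alone. Suppose that $a$ has a density and $H^\perp$ is not almost surely zero. Then $K_1>0$, because $z$ almost surely avoids the zeros of a nonzero form. The factor $1/p_0$ shows that the probability of failure is proportional to the scale of the errors.

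(ii) By Lemma 2.1(a), the nondegeneracy, strict complementarity and second order conditions of [16] hold almost surely at every minimizer in the interior of $\Omega$. By Theorem 4.1, a reduced Hessian of order two or more is needed only with probability $O(1/m)$.

## 5. The Gauss–Newton method

Strong uniqueness alone gives convergence from a very small region. In the proof of [16, Theorem 3.1] its radius is of order $\gamma/m$, and $\gamma\le2nM$ at a regular stationary point. Lemma 3.2 bridges the gap between this scale and a fixed one. A solution of (1.3) is called *basic* if at least $n$ of its linearized residuals vanish.

**Theorem 5.1.** *Let the assumptions A hold. With probability at least $1-Cm^{-1/2}\log^{3/2}m$ both of the following are true.*

(a) *The point $\hat x$ is the only stationary point in $\Omega$, and it is strongly unique.*

(b) *For every $x^{(0)}\in\Omega$ and every choice of solutions of (1.3), the iterates converge to $\hat x$ at a second order rate, and*

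$$\|x^{(k)}-\hat x\|\le2^{-2^{k-2}}\quad\forall k\ge0. \tag{5.1}$$

*On the other hand, with probability at least $(K_1+o(1))m^{-1/2}$, no sequence generated by basic solutions of (1.3) converges to $\hat x$.*

**Proof.** By Theorem 4.1(b), with the stated probability $\mathcal E$ occurs and $\gamma(\hat x)\ge C_2L^{3/2}m^{-1/2}$. Put

$$e_k=\|x^{(k)}-\hat x\|,\qquad\zeta=\sqrt{L/m},\qquad\theta_k=2^{-2^k}.$$

Then $2C_1e_0\le4C_1r\le\theta_0$. While $e_k>\zeta$, (3.6) gives $2C_1e_{k+1}\le(2C_1e_k)^2$. So there is a first index $j$ with $e_j\le\zeta$, and $2C_1e_k\le\theta_k$ for $k\le j$.

By (3.6), $e_{j+1}\le2C_1\zeta^2$. Moreover $2C_1\zeta\le\theta_{j-1}$. For $j\ge1$ this follows from $\zeta<e_{j-1}$, and for $j=0$ it holds because $m$ is large.

From index $j+1$ onwards (3.7) applies, and gives $e_{k+1}/\zeta\le(e_k/\zeta)^2$. Thus the rate is second order, and $e_k\le\zeta\theta_{k-2}$ for $k>j$. This proves (b). A stationary point generates a constant sequence, so (a) follows.

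Finally, suppose that a sequence generated by basic solutions converges to $\hat x$. Then $\delta^{(k)}\to0$, and some set of $n$ linearized residuals vanishes infinitely often. So $n$ residuals vanish at $\hat x$. By Theorem 4.1(a) this is impossible on an event of probability $(K_1+o(1))m^{-1/2}$. □

**Remarks.** (i) Neither $\Omega$ nor the bound (5.1) depends on $m$, and the errors $\varepsilon_i$ need not be small or have any moments.

(ii) When $K_1>0$, the probability of failure in Theorem 5.1 is determined up to the factor $\log^{3/2}m$.

## 6. Problems with many parameters

The constants above depend on $n$. To find how many parameters can be allowed, consider the isotropic quadratic model

$$c_i(x)=a_i^{\mathrm T}x+\tfrac12x^{\mathrm T}H_ix-\varepsilon_i,\qquad H_i=\alpha G_i+\beta g_iI. \tag{6.1}$$

Here $a_i\sim N(0,I_n)$, and $g_i$ and $\varepsilon_i$ are standard normal. The symmetric matrix $G_i$ has independent centred normal entries on and above the diagonal, of variance 2 on it and 1 above it. All these variables are independent, and $\alpha,\beta\ge0$ are fixed.

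Throughout this section $n\le\tau_0\sqrt m$, $m$ is large, and constants depend only on $\alpha,\beta,\tau_0$. Put

$$\mu=\sqrt{2/\pi},\qquad\kappa^2=2\alpha^2+\beta^2,$$

and let $\Phi$ be the standard normal distribution function. Lemma 2.1 applies on every ball. Now $\hat x$ denotes a *global* minimizer of $F$, with $\hat x=0$ if none exists.

**Lemma 6.1.** *There is a constant $K$ such that, with probability at least $1-C/m$, $F$ attains its minimum and every global minimizer satisfies*

$$\|x\|<\rho_0:=K\sqrt{(n+L)/m},\qquad m/2<F(x)<m. \tag{6.2}$$

**Proof.** Write $c_i(x)=\theta_i^{\mathrm T}\zeta(x)-\varepsilon_i$, where $\theta_i$ is the standard normal vector formed from $a_i$, $G_i$ and $g_i$. Then $\|\zeta(x)\|\ge\|x\|$. Let $\mathcal T$ be the set of unit vectors $\zeta(x)/\|\zeta(x)\|$, $x\ne0$. One has

$$\mathrm E\sup_{\zeta\in\mathcal T}|\theta_1^{\mathrm T}\zeta|\le\mathrm E(\|a_1\|+\|G_1\|+|g_1|)\le C\sqrt n .$$

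Condition on the $\varepsilon_i$, put $t=\rho_0$, and consider

$$f(\zeta)=\sum_i(|t\theta_i^{\mathrm T}\zeta-\varepsilon_i|-|\varepsilon_i|),\qquad\zeta\in\mathcal T .$$

Each term has nonnegative mean, and its mean is at least $t/C$ if $|\varepsilon_i|\le t$. So the conditional mean of $f$ is at least $mt^2/C$, except with probability $\exp(-mt/C)$.

Symmetrization and the contraction principle [11, Theorem 4.12] give $\mathrm E\sup_{\mathcal T}|f-\mathrm Ef|\le Ct\sqrt{mn}$. This supremum has Lipschitz constant $t\sqrt m$ in $(\theta_i)$. By Gaussian concentration it is at most $Ct\sqrt{m(n+L)}$, except with probability $1/m$.

For large $K$, therefore, $f>0$ on $\mathcal T$. By convexity along rays, $F(x)>F(0)$ whenever $\|\zeta(x)\|\ge t$. So the minimum is attained, and only where $\|\zeta(x)\|<t$.

The same estimates with $\varepsilon_i=0$ give $\sum_i|\theta_i^{\mathrm T}\zeta|\le Cm$ on $\mathcal T$. Hence $|F(\hat x)-F(0)|\le Ctm=o(m)$. Finally $F(0)=\sum|\varepsilon_i|$ lies between $0.7m$ and $0.9m$, except with exponentially small probability. □

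**Theorem 6.1.** *Let $c$ be given by (6.1), with $n\le\tau_0\sqrt m$.*

(a) *For every $k\ge1$,*

$$\Pr(d(\hat x)\ge k)\le\Big(\frac{Cn}{\sqrt{km}}\Big)^k+\frac Cm .$$

*In particular $\hat x$ is strongly unique with probability at least $1-Cn/\sqrt m$.*

(b) *Let $\alpha=0$, $\beta>0$ and $n/\sqrt m\to\tau>0$, and put $\omega=\beta\tau/\mu$. Then $d(\hat x)$ converges in distribution to a Poisson variable with random mean $\max(T,0)$, where $T\sim N(\omega^2/2,\omega^2)$. In particular*

$$\Pr(\hat x\text{ is strongly unique})\to2\Phi(-\omega/2).$$

**Proof.** The first step is to count the stationary points that satisfy (6.2) and have $l=n-d$ zero residuals. For fixed $S$ and $\sigma$ the vector $\Gamma$ is nondegenerate Gaussian. So the limit in Lemma 2.1(b) is evaluated by conditioning on $\Gamma=0$, as in Rice's formula [1, Chapter 6].

By rotational invariance take $x=\rho e_1$ with $\rho<\rho_0$. Note that $n\rho_0^2$ is bounded, while $n\rho_0^4$ and $m\rho_0^6$ tend to zero. Hence the terms $o(1)$ below are uniform in $x$, $u$ and $l$.

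For one observation, the residual and the first component of its gradient are

$$c=\rho a_1+\tfrac12\rho^2H_{11}-\varepsilon,\qquad b=a_1+\rho H_{11},$$

where $\operatorname{Var}H_{11}=\kappa^2$. The other components of the gradient are independent of these and of each other, with variance $v=1+\alpha^2\rho^2$. With $Q=1+\kappa^2\rho^2+\kappa^2\rho^4/4$, direct calculation gives

$$s^2:=\operatorname{Var}c=1+\rho^2+\kappa^2\rho^4/4,\qquad\operatorname{Cov}(b,c)=\rho+\kappa^2\rho^3/2,\qquad\operatorname{Var}(b\mid c)=Q/s^2 .$$

Put $\Lambda=\|\lambda\|^2=m-l+\|u\|^2$ and $Y=F(x)/s$. Given $c_S=0$, $Y$ is a sum of $m-l$ independent copies of $|N(0,1)|$. Condition (6.2) implies $m/3\le Y\le m$. The factors in Rice's formula are as follows.

*Densities.* The density of $c_S$ at zero is $(2\pi s^2)^{-l/2}$. Given all the residuals, $A\lambda$ is Gaussian. Since $\operatorname{Cov}(b,c)^2/Q=\rho^2(1+O(\rho^4))$, its density at zero is

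$$(1+o(1))\,v^{-n/2}(2\pi\Lambda)^{-n/2}\exp(-\rho^2Y^2/2\Lambda). \tag{6.3}$$

*The active gradients.* Given also that $A\lambda=0$, the rows of $A_S$ are independent and Gaussian. Let $P=I-uu^{\mathrm T}/\Lambda$, so that $\det P=1+o(1)$. Rows $2,\dots,n$ are centred with covariance $vP$. The first row has covariance $(Q/s^2)P$, and its mean has squared norm $O(\rho^2l)$. Thus every $l\times l$ minor has mean square $(1+o(1))\,l!\,v^l$. The Cauchy–Binet formula gives

$$\mathrm E\det(A_S^{\mathrm T}A_S)=(1+o(1))\,v^l\,n!/d!\,. \tag{6.4}$$

*The curvature.* Regress $H_i$ on $c_i$ and $\nabla c_i$. The coefficient of $c_i$ is

$$-\frac{\rho^2}{2Q}(2\alpha^2e_1e_1^{\mathrm T}+\beta^2I).$$

The terms in $\nabla c_i$ drop out of $W$ because $A\lambda=0$. Therefore

$$W=-\frac{\rho^2sY}{2Q}(2\alpha^2e_1e_1^{\mathrm T}+\beta^2I)+\sqrt\Lambda\,H'. \tag{6.5}$$

Here $H'$ is a centred Gaussian matrix, independent of $c$ and $A$, with $\operatorname{Var}(z^{\mathrm T}H'z)\le\kappa^2$ for unit vectors $z$. If $\alpha=0$ then $H'=\beta Q^{-1/2}N'I$, with $N'$ standard normal.

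Now integrate over $u$ and $x$. The integral over $u$ is $2^l$ times an average over the cube, and $2^l(2\pi)^{-l/2}=\mu^l$. The last two factors of (6.3) equal $Y^{-n}$ times the density of

$$x=\sqrt\Lambda\,N/Y,\qquad N\sim N(0,I_n). \tag{6.6}$$

Let $\chi$ be a weight depending on $x$ and on the eigenvalues of $Z^{\mathrm T}WZ$. Let $\Theta$ be the supremum over $Z$ of the mean of $\chi\,|\det Z^{\mathrm T}WZ|$ with respect to $H'$. The expected sum of $\chi$ over the points being counted is then at most

$$(1+o(1))\binom nd\frac{m!\,\mu^l}{(m-l)!}\ \mathrm E\big[Y^{-n}s^{-l}v^{\,l-n/2}\,\Theta;\ m/3\le Y\le m,\ \rho<\rho_0\big], \tag{6.7}$$

where $u$ is uniform on the cube and $x$ is given by (6.6).

Write $Y=(m-l)\mu(1+y)$. The variable $\sqrt m\,y$ is uniformly sub-Gaussian, and $(1+y)^{-n}\le e^{3n|y|}$ when $Y\ge m/3$. So $(1+y)^{-n}$ has bounded moments of every order on this range. The factor $s^{-l}v^{l-n/2}$ is bounded. Also

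$$\frac{m!\,\mu^l}{(m-l)!\,((m-l)\mu)^n}=(m\mu)^{-d}\,\frac{m!}{(m-l)!\,m^l}\Big(1-\frac lm\Big)^{-n}\le C(m\mu)^{-d}. \tag{6.8}$$

*Proof of* (a). Let $\chi$ be the indicator that $Z^{\mathrm T}WZ$ is positive definite. The first term of (6.5) is negative semidefinite. Hadamard's inequality and Hölder's inequality therefore give $\Theta\le(\kappa^2md)^{d/2}$. Since $\binom nd\le(en/d)^d$, (6.7) is at most $(Cn/\sqrt{dm})^d$ for $d\ge1$. Summing over $d\ge k$ and using Lemma 6.1 proves (a).

*Proof of* (b). Here $v=1$ and $W=wI$ for a scalar $w$. Fix $d$. In probability $Y/m\to\mu$ and $\rho^2m\mu^2/n\to1$. Three factors in (6.7) have the following limits:

- the coefficient of $(m\mu)^{-d}$ in (6.8) tends to $\exp(\tau^2/2)$;
- $s^{-l}$ tends to $\exp(-\tau^2/2\mu^2)$ in probability;
- $ny$ converges to $N(0,\tau^2(\mu^{-2}-1))$ and $ny^2\to0$, so the mean of $(1+y)^{-n}$ on the range of (6.7) tends to $\exp(\tau^2(\mu^{-2}-1)/2)$.

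The product of these three limits is one. By (6.5), $nw/(m\mu)$ converges to a variable

$$T_0\sim N(-\omega^2/2,\omega^2),$$

which is independent of the limit of $ny$. Its positive part is at most $C|N'|$, so the integrands are uniformly integrable. Hence the expected number of points counted that have $w>0$ and reduced dimension $d$ has upper limit at most

$$\pi_d=\mathrm E[T_0^d;\ T_0>0]/d!\,,\qquad d\ge0. \tag{6.9}$$

A regular minimizer with $d\ge1$ has $w>0$. So $\limsup\Pr(d(\hat x)=d)\le\pi_d$ for $d\ge1$.

For $d=0$ the event $w\le0$ must be treated separately. Consider the convex function

$$\tilde F(x,x_0)=\sum_i|a_i^{\mathrm T}x+g_ix_0-\varepsilon_i|$$

and the convex set $\mathcal K=\{x_0\ge\beta\|x\|^2/2\}$. The function $F$ is the restriction of $\tilde F$ to the boundary of $\mathcal K$.

Suppose that no minimizer of $\tilde F$ lies in $\mathcal K$. By convexity $(\hat x,\beta\|\hat x\|^2/2)$ then minimizes $\tilde F$ over $\mathcal K$. So there are $\lambda\in\partial h(c(\hat x))$ and $\nu>0$ with

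$$\sum_i\lambda_i(a_i,g_i)=\nu(-\beta\hat x,1).$$

This gives $A(\hat x)\lambda=0$ and $w=\beta\nu>0$. The multipliers are unique by regularity. So $w\le0$ at $\hat x$ requires a minimizer of $\tilde F$ in $\mathcal K$.

Now $\tilde F$ is the model (6.1) in dimension $n+1$ with zero Hessians, and all its regular stationary points have $d=0$. Apply Lemma 6.1 and (6.7) to it, with $\chi$ the indicator of $x_0>\beta\|x\|^2/2-1/m$. Under (6.6), $\mu\sqrt m\,x_0$ converges to a standard normal variable independent of the limit of $ny$, while $\mu\sqrt m\,\beta\|x\|^2/2\to\omega/2$. The three limits above are unchanged. So a minimizer of $\tilde F$ lies in $\mathcal K$ with probability at most $\Phi(-\omega/2)+o(1)$.

Since $\pi_0=\Phi(-\omega/2)$, it follows that

$$\limsup\Pr(d(\hat x)=0)\le2\Phi(-\omega/2).$$

The density of $T$ at $t$ is $e^t$ times that of $T_0$. Hence $\pi_d=\mathrm E[e^{-T}T^d;\,T>0]/d!$, and $\Phi(-\omega/2)=\Pr(T\le0)$. The upper bounds just obtained are therefore the probabilities of the stated mixed Poisson law, and they sum to one. By (a) the variables $d(\hat x)$ are tight. So every one of the bounds is a limit. □

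**Remarks.** (i) For $\alpha=0$, $\beta>0$ and $n=O(\sqrt m)$, the probability of strong uniqueness tends to one if and only if $n=o(\sqrt m)$. Thus curvature first becomes necessary, with a probability that does not vanish, when the number of parameters reaches the order of $\sqrt m$. Even then, by (a), the order of the reduced Hessian is bounded in probability while $n\to\infty$.

(ii) For small $\omega$ the probability of failure in (b) is close to $\omega/\sqrt{2\pi}$. This agrees with the value $K_1m^{-1/2}$ obtained by inserting the model (6.1) formally in (4.1).

(iii) Whether the bound $Cn/\sqrt m$ holds for general models with growing $n$ remains open, as does the size of $d$ when $n/\sqrt m\to\infty$.
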